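# Exact Growth Conditions for Robust Recurrence of Discounted and Receding-Horizon Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when cost-controllability and detectability suffice for robust recurrence of optimally controlled discrete-time stochastic systems with continuous data. Let $\Phi$ be the gain between the comparison functions in these assumptions, and suppose that $\Phi(r)/r$ has a limit in $[0,\infty]$. Discounted optimal control makes a bounded set robustly semi-globally recurrent, for every problem with this gain and a given noise law, if and only if the noise is constant, or it takes finitely many values and $\int^\infty dr/\Phi(r)=\infty$, or $\Phi$ grows at most linearly. No continuity of value functions is assumed. The same condition is necessary and sufficient for model predictive control (MPC) without terminal conditions, provided that the assumptions have no constant offsets or the noise has infinite support. When it fails, there is a system on which MPC diverges from the same initial state for every horizon $N\ge3$. We also prove that a smooth control-Lyapunov function exists whenever a bounded open set can be reached from every state with probability arbitrarily close to one.

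## 1. Introduction

For deterministic systems, two qualitative properties link optimality to stability. Cost-controllability bounds the optimal cost by a function of the state, and detectability makes large states visible in the cost. Together they give semi-global practical stability for long horizons (Grimm et al., 2005), for discount factors near one (Postoyan et al., 2017), and for both combined (Granzotto et al., 2021). The comparison functions may be arbitrary, which is what makes this theory suitable for nonlinear systems.

Moldenhauer et al. (2025) formulated both properties for stochastic systems and proved semi-global practical recurrence under infinite-horizon discounted control. Their work leaves two questions. Their robustness theorem assumes equi-continuity of the unknown value functions, so one would like to know whether continuity of the problem data is enough. They also name stochastic MPC as a next step, for which the natural conjecture is a stochastic version of the theorem of Grimm et al. (2005).

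We show that both answers are negative in general, and we locate the boundary. Let $\Phi=\overline\alpha\circ\alpha^{-1}$, where $\overline\alpha$ is the upper comparison function in the assumptions and $\alpha$ is the detectability rate. If $\Phi(r)/r$ has a limit, the following conditions are necessary and sufficient for a guarantee that covers all problems with these comparison functions.

| Support of the noise | Condition on $\Phi$ |
|---|---|
| one point | none |
| finite, at least two points | $\int_1^\infty dr/\Phi(r)=\infty$ |
| infinite | $\Phi(r)=O(r)$ as $r\to\infty$ |

The table applies to robust recurrence of discounted control, with a margin independent of the discount factor. It also applies to MPC, where the middle row is proved for assumptions without constant offsets.

The obstruction is that a stochastic system can carry a fixed expected cost arbitrarily far into the future, on events of vanishing probability, at a bounded running cost. This is the classical doubling strategy, and our integral test is analogous to the test for strict local martingales of Delbaen and Shirakawa (2002). A receding-horizon controller can then pay forever to keep this cost just beyond its horizon. Postponement of a related kind appears in deterministic economic MPC (Müller and Grüne, 2016).

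Positive results on stochastic MPC without terminal conditions include Lorenzen et al. (2019) and Schießl et al. (2025). Arapostathis and Borkar (2019) prove stability of rolling-horizon policies for strong Feller models with a small set and a Lyapunov function that grows like the stage cost. That is a linear growth condition, so nominal stability in the last row has close precedents. Our contributions to that row are necessity and robustness without mixing or equi-continuity assumptions. Among negative results, Chen and Meyn (1999) show that value iteration can behave poorly in queueing networks, and Grimm et al. (2004) obtain non-robust MPC from state or terminal constraints. Our example has no such constraints and rules out even semi-global guarantees. Moldenhauer et al. (2026) study plant-model mismatch. They cite a 2026 journal article, *Stability and recurrence of nonlinear stochastic systems with optimal control*, which we have not been able to consult, so our comparisons refer to the 2025 paper.

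The example also shows that the optimal value function can be discontinuous. This obstructs the deterministic route from controllability to a smooth control-Lyapunov function (Kellett and Teel, 2004). We prove a recurrence counterpart of that theorem by another construction.

Sections 2 and 3 fix the notation and the problem. Section 4 states the exact conditions, Section 5 gives the control-Lyapunov theorem, and Section 6 concludes. Proofs are in the appendices.

## 2. Notation and basic definitions

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. A nonnegative function is *radially unbounded* if its sublevel sets are bounded.

The noise $\mathbf v,\mathbf v_0,\mathbf v_1,\dots$ is i.i.d. with law $\mu$ on $\mathbb R^q$. The $\sigma$-algebra $\mathcal F_k$ is generated by $\mathbf v_0,\dots,\mathbf v_{k-1}$, with $\mathcal F_0$ trivial, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. A sequence is *adapted* if its $k$th term is $\mathcal F_k$-measurable. Adapted inputs are thus strictly causal. We use the convention $\infty-1=\infty$.

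## 3. Problem statement

### 3.1 Class of systems and costs

Consider
$$x^+=f(x,u,v),\qquad f:\mathcal X\times\mathcal U\times\mathbb R^q\to\mathcal X,$$
where $\mathcal X$ and $\mathcal U$ are nonempty closed subsets of Euclidean spaces. For a function $F$ on $\mathcal X$, put $PF(x,u)=\mathbb E[F(f(x,u,\mathbf v))]$.

Given a stage cost $\ell:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$, a discount factor $\gamma\in(0,1]$ and a horizon $N\in\mathbb Z_{\ge0}\cup\{\infty\}$, let
$$V_{\gamma,N}(x)=\inf\ \mathbb E\sum_{0\le k<N}\gamma^k\ell(\mathbf x_k,\mathbf u_k),\qquad \mathbf x_0=x,$$
where the infimum is over adapted inputs. We abbreviate $V_\gamma=V_{\gamma,\infty}$.

### 3.2 Optimal and near-optimal controls

Under Assumption 1 below, the transition kernel is weakly continuous, and $\ell$ has compact sublevel sets on $K\times\mathcal U$ for every compact $K$. We use the following standard consequences (Feinberg et al., 2016, Section 2). The value functions are lower semicontinuous, $V_{\gamma,N}\uparrow V_\gamma$ as $N\to\infty$, and
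$$V_{\gamma,N}(x)=\min_{u\in\mathcal U}\big[\ell(x,u)+\gamma PV_{\gamma,N-1}(x,u)\big],\qquad 1\le N\le\infty .$$
Measurable minimizers exist and generate optimal inputs.

For a constant $\eta\ge0$, the near-optimal feedback is
$$\mathcal U^\eta_{\gamma,N}(x)=\{u\in\mathcal U:\ \ell(x,u)+\gamma PV_{\gamma,N-1}(x,u)\le V_{\gamma,N}(x)+\eta\}.$$
*Discounted control* is the family with $\gamma<1$ and $N=\infty$. *MPC* is the family with $\gamma=1$ and $N<\infty$.

### 3.3 Closed-loop solutions and recurrence

The next two definitions follow Grammatico et al. (2013) and Moldenhauer et al. (2025).

**Definition 1.** Let $\Gamma:\mathcal X\rightrightarrows\mathcal U$ and $\varepsilon\ge0$. An adapted sequence $(\mathbf x_k)$ in $\mathcal X$ is an *$\varepsilon$-perturbed solution* for $\Gamma$ if, for every $k$, there are $\mathcal F_k$-measurable $\mathbf y_k\in\mathcal X$, $\hat{\mathbf u}_k\in\Gamma(\mathbf y_k)$ and $\mathbf u_k\in\mathcal U$, and an $\mathcal F_{k+1}$-measurable $\mathbf x'_k\in\mathcal X$, such that
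$$|\mathbf y_k-\mathbf x_k|,\quad |\mathbf u_k-\hat{\mathbf u}_k|,\quad |\mathbf x_k'-\mathbf x_k|,\quad |\mathbf x_{k+1}-f(\mathbf x'_k,\mathbf u_k,\mathbf v_k)|$$
are all at most $\varepsilon$. For $\varepsilon=0$ we speak of a *solution*. ◇

**Definition 2.** A family of feedbacks indexed by $(\gamma,N)$ makes $\mathcal A\subseteq\mathcal X$ *semi-globally recurrent* if the following holds. For every compact $K_0\subseteq\mathcal X$ and $p>0$, there are $T,N^\star\in\mathbb Z_{>0}$ and $\gamma^\star<1$ such that
$$\mathbb P[\exists k\le T:\ \mathbf x_k\in\mathcal A]>1-p$$
for every member with $\gamma\ge\gamma^\star$ and $N\ge N^\star$, and every solution starting in $K_0$.

The property is *robust* if it holds for all $\varepsilon$-perturbed solutions, where $\varepsilon>0$ may depend on $K_0$ and $p$ but not on $(\gamma,N)$. For a single feedback, $\gamma^\star$ and $N^\star$ are omitted. ◇

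## 4. Exact conditions for semi-global recurrence

### 4.1 Assumptions

Fix $\alpha,\overline\alpha\in\mathcal K_\infty$, and let $\sigma:\mathcal X\to\mathbb R_{\ge0}$ measure the size of the state. The first assumption concerns only the data.

**Assumption 1.**

(i) The map $f$ is measurable, and continuous in $(x,u)$ for each $v$.

(ii) The functions $\ell$ and $\sigma$ are continuous, and $\sigma$ is radially unbounded. For each compact $K\subseteq\mathcal X$, the sublevel sets of $\ell$ on $K\times\mathcal U$ are bounded.

(iii) The function $P(\overline\alpha\circ\sigma)$ is finite and continuous. ◇

Item (iii) is a moment condition. It follows from the other items if the noise is bounded and $f$ is locally bounded.

The second assumption is that of Moldenhauer et al. (2025), with a single upper comparison function. As in their robustness theorem, $W$ is continuous.

**Assumption 2.** There are constants $c,d,e\ge0$ such that the following holds.

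(i) *Cost-controllability.* For each $\gamma\in(0,1)$ there is $c_\gamma\in[0,c]$ with
$$-e\le V_\gamma(x)-\frac{c_\gamma}{1-\gamma}\le\overline\alpha(\sigma(x))+e\qquad\forall x\in\mathcal X.$$

(ii) *Detectability.* There is a continuous $W$ with $0\le W\le\overline\alpha\circ\sigma$ and
$$PW(x,u)-W(x)\le-\alpha(\sigma(x))+\ell(x,u)+d\qquad\forall (x,u)\in\mathcal X\times\mathcal U.\quad ◇$$

Let $\mathcal C$ be the class of all problems $(\mathcal X,\mathcal U,f,\ell,\sigma)$ satisfying Assumptions 1 and 2 for the given $\mu,\alpha,\overline\alpha$. Let $\mathcal C_0$ be the subclass with $c=d=e=0$, which is the direct analogue of the deterministic setting. The offsets allow for persistent noise. Throughout,
$$s=\alpha\circ\sigma,\qquad \Phi=\overline\alpha\circ\alpha^{-1},\qquad\varphi=\Phi^{-1}.$$

**Definition 3.** The *growth condition* holds if at least one of the following does.

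- (G1) $\mu$ is a point mass.
- (G2) $\mu$ has finite support and $\int_1^\infty dr/\Phi(r)=\infty$.
- (G3) $\limsup_{r\to\infty}\Phi(r)/r<\infty$. ◇

**Example 1.** In the linear quadratic example of Moldenhauer et al. (2025), both comparison functions are quadratic, so (G3) holds. For $\alpha(t)=t^2$ and $\overline\alpha(t)=t^2+t^3$, the growth condition fails for every nonconstant noise. For $\Phi(r)=r\log(2+r)$, it holds for Bernoulli noise and fails for uniform noise. ◇

### 4.2 Main result

**Theorem 1.** Suppose that $\overline\alpha(t)/\alpha(t)$ has a limit in $[0,\infty]$ as $t\to\infty$, and let $\eta=0$. The following are equivalent.

(i) The growth condition holds.

(ii) For every problem in $\mathcal C$, discounted control makes some bounded set robustly semi-globally recurrent.

(iii) For every problem in $\mathcal C_0$, MPC makes some bounded set semi-globally recurrent.

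(iv) For every problem in $\mathcal C_0$, the undiscounted value function $V_{1,\infty}$ is continuous.

If $\mu$ has infinite support, these are also equivalent to:

(v) For every problem in $\mathcal C$, MPC makes some bounded set robustly semi-globally recurrent. ◇

The two directions are given in stronger form by the next two theorems. Put
$$\mathcal A(\rho)=\{x\in\mathcal X:s(x)\le\rho\},\qquad \beta=c+d+3e+\Phi(c+d).$$

**Theorem 2.** Let Assumptions 1 and 2 and the growth condition hold. Let $\eta\ge0$ and $\delta>0$.

(a) Discounted control makes $\mathcal A(\beta+\eta+\delta)$ robustly semi-globally recurrent.

(b) If $c=d=e=0$, the family of all $\mathcal U^\eta_{\gamma,N}$ makes $\mathcal A(\eta+\delta)$ robustly semi-globally recurrent, and $V_{1,\infty}$ is continuous.

(c) If (G1) or (G3) holds, the family of all $\mathcal U^\eta_{\gamma,N}$ with $(\gamma,N)\ne(1,\infty)$ makes $\mathcal A(\beta+J+\eta+\delta)$ robustly semi-globally recurrent. The constant $J$ depends only on $\Phi,c,d,e$. ◇

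Item (a) removes the equi-continuity hypothesis from the robustness theorem of Moldenhauer et al. (2025). In exchange, their level $c_\gamma+d$ is replaced by the larger level $\beta$. The two agree when the offsets vanish.

**Theorem 3.** Suppose that either

- $\mu$ is not a point mass and $\int_1^\infty dr/\Phi(r)<\infty$, or
- $\mu$ has infinite support and $\Phi(r)/r\to\infty$.

Then $\mathcal C_0$ contains a problem with $W=0$, compact $\mathcal U$, locally bounded $f$, and states $z_0,z_1,\dots$ with $0<s(z_i)\to\infty$, that has the following properties for $\eta=0$.

(a) For every finite $N\ge3$ and every $i$, the MPC solution from $z_i$ is unique and satisfies $s(\mathbf x_k)=2^ks(z_i)$ for all $k$.

(b) For every $\varepsilon>0$ there is $\gamma_\varepsilon<1$ such that, for all $\gamma\in[\gamma_\varepsilon,1]$ and all $i$, some $\varepsilon$-perturbed solution for $\mathcal U^0_{\gamma,\infty}$ from $z_i$ satisfies $s(\mathbf x_k)=2^ks(z_i)$ for all $k$. Only the measurement is perturbed.

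(c) The function $V_{1,\infty}$ is discontinuous. ◇

*Proof of Theorem 1.* Theorem 2 shows that (i) implies (ii)–(iv). For infinite support, (i) means (G3), so Theorem 2(c) gives (v). If (i) fails, then $\Phi(r)/r\to\infty$ because the limit exists, and one of the hypotheses of Theorem 3 holds. For large $i$, the solutions in that theorem avoid any prescribed bounded set. Together with Theorem 3(c), this contradicts each of (ii)–(v). ∎

Theorem 1 concerns whole classes, and a particular plant may behave well when the growth condition fails. The problem in Theorem 3 has countable state and input sets. It satisfies the hypotheses of the nominal theorem of Moldenhauer et al. (2025), so it also separates discounted control from MPC.

The growth condition enters the proof of Theorem 2 through the next lemma. We apply it to differences of value functions along optimal trajectories.

**Lemma 1.** Let the growth condition hold and let $m,B>0$. For all sufficiently large $M$, every adapted sequence $Z_0,\dots,Z_M$ in $\mathbb R_{\ge0}$ with
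$$Z_k\le\mathbb E_kZ_{k+1}\quad(k<M),\qquad\sum_{k<M}\mathbb E\varphi(Z_k)\le B$$
satisfies $Z_0<m$. ◇

Finite support matters because a nonnegative martingale can then grow only by a bounded factor per step. It must visit every scale on its way to infinity, and the integral in (G2) adds up the cost of those visits.

## 5. Robust feedback without growth conditions

When the growth condition fails, the optimal feedback can be fragile. Some other feedback is nevertheless always robust, and this needs only reachability.

**Theorem 4.** Let $f$ satisfy Assumption 1(i), and let $\mathcal O$ be bounded and open relative to $\mathcal X$. The following are equivalent.

(i) For every initial state and every $p>0$, some adapted input reaches $\mathcal O$ with probability greater than $1-p$.

(ii) There is a radially unbounded $Y:\mathcal X\to\mathbb R_{\ge0}$, the restriction of a $C^\infty$ function, such that $PY$ is finite and continuous and
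$$\inf_{u\in\mathcal U}PY(x,u)<Y(x)\qquad\forall x\in\mathcal X\setminus\mathcal O.$$

(iii) Some measurable, locally bounded feedback $h:\mathcal X\to\mathcal U$ reaches $\mathcal O$ almost surely from every state and makes it robustly semi-globally recurrent.

Every problem in $\mathcal C$ satisfies (i) with $\mathcal O=\{s<c+d+1\}$. ◇

No uniformity in the initial state, bound on the inputs or moment of the noise is required. The closest earlier results are the converse theorem without control of Subbaraman and Teel (2013), the Lyapunov condition for weak reachability of Possieri and Teel (2017), and the existence of good stationary policies on countable spaces (Ornstein, 1969). Our proof patches together semi-global pieces, an idea used for deterministic systems by Clarke et al. (1997). The feedback obtained need not be optimal for $\ell$.

## 6. Conclusion

For stochastic systems, the growth of the comparison functions decides whether cost-controllability and detectability guarantee robustness of discounted control and recurrence of MPC. The threshold depends on the noise only through whether its support is a point, finite or infinite.

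When $\Phi(r)/r$ has a limit, one case remains open. For MPC with nonzero offsets and nonconstant, finitely valued noise, we have shown that (G3) is sufficient and (G2) is necessary, but we have not located the threshold between them.

## References

Arapostathis, A. and Borkar, V.S. (2019). Average cost optimal control under weak ergodicity hypotheses: Relative value iterations. arXiv:1902.01048.

Chen, R.-R. and Meyn, S. (1999). Value iteration and optimization of multiclass queueing networks. *Queueing Systems*, 32.

Clarke, F.H., Ledyaev, Y.S., Sontag, E.D. and Subbotin, A.I. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42.

Delbaen, F. and Shirakawa, H. (2002). No arbitrage condition for positive diffusion price processes. *Asia-Pacific Financial Markets*, 9.

Feinberg, E.A., Kasyanov, P.O. and Zgurovsky, M.Z. (2016). Partially observable total-cost Markov decision processes with weakly continuous transition probabilities. *Math. Oper. Res.*, 41.

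Grammatico, S., Subbaraman, A. and Teel, A.R. (2013). Discrete-time stochastic control systems: A continuous Lyapunov function implies robustness to strictly causal perturbations. *Automatica*, 49.

Granzotto, M., Postoyan, R., Buşoniu, L., Nešić, D. and Daafouz, J. (2021). Finite-horizon discounted optimal control: Stability and performance. *IEEE Trans. Automat. Control*, 66.

Grimm, G., Messina, M.J., Tuna, S.E. and Teel, A.R. (2004). Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40.

Grimm, G., Messina, M.J., Tuna, S.E. and Teel, A.R. (2005). Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50.

Kellett, C.M. and Teel, A.R. (2004). Discrete-time asymptotic controllability implies smooth control-Lyapunov function. *Systems Control Lett.*, 52.

Lorenzen, M., Müller, M.A. and Allgöwer, F. (2019). Stochastic model predictive control without terminal constraints. *Int. J. Robust Nonlinear Control*, 29.

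Moldenhauer, R.H., Nešić, D., Granzotto, M., Postoyan, R. and Teel, A.R. (2025). Robust recurrence of discrete-time infinite-horizon stochastic optimal control with discounted cost. arXiv:2504.20705.

Moldenhauer, R.H., Worthmann, K., Postoyan, R., Nešić, D. and Granzotto, M. (2026). Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521.

Müller, M.A. and Grüne, L. (2016). Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70.

Ornstein, D. (1969). On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.*, 20.

Possieri, C. and Teel, A.R. (2017). A Lyapunov theorem certifying global weak reachability for stochastic difference inclusions with random inputs. *Systems Control Lett.*, 109.

Postoyan, R., Buşoniu, L., Nešić, D. and Daafouz, J. (2017). Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Trans. Automat. Control*, 62.

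Schießl, J., Selder, H., Ou, R., Baumann, M.H., Faulwasser, T. and Grüne, L. (2025). Stability and performance of stochastic economic MPC – Stochastic characterization of the closed-loop asymptotics. arXiv:2510.19416.

Subbaraman, A. and Teel, A.R. (2013). A converse Lyapunov theorem for strong global recurrence. *Automatica*, 49.

## Appendix A. Proof of Lemma 1 and a perturbation lemma

By Tonelli's theorem,
$$\int_1^\infty\frac{\varphi(z)}{z^2}\,dz=\int_0^\infty\frac{dr}{\max\{1,\Phi(r)\}}.\tag{1}$$

*Proof of Lemma 1.* Suppose that $Z_0\ge m$, and choose $k<M$ with $\mathbb E\varphi(Z_k)\le B/M$.

Under (G1), $Z_k\ge m$ almost surely, so $\varphi(m)\le B/M$. Under (G3), there is $a>0$ with $\varphi(z)\ge a(z-m/2)$ for all $z\ge0$. Since $\mathbb EZ_k\ge m$, we get $am/2\le B/M$. Both conclusions fail for large $M$.

Now let (G2) hold, and let $p_0\in(0,1)$ be the smallest atom of $\mu$. Define
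$$Q_0=m,\qquad Q_{j+1}=Q_j\frac{Z_{j+1}}{\mathbb E_jZ_{j+1}},$$
with $Q_{j+1}=0$ if the denominator vanishes. By induction $0\le Q_j\le Z_j$. In particular, $Q_j=0$ when the denominator vanishes, so $Q$ is a martingale. Since $\mathbb E_jZ_{j+1}\ge p_0Z_{j+1}$ almost surely, we also have $Q_{j+1}\le Q_j/p_0$.

Let $R_i=mp_0^{-i}$. For $i\ge1$, let $\tau_i$ be the first time that $Q\ge R_i$. If this time is finite, then $Q_{\tau_i}\in[R_i,R_{i+1})$, so the finite $\tau_i$ are distinct. Optional stopping at $k\wedge\tau_i$ and Markov's inequality give
$$m\le\frac{R_i}{p_0}\mathbb P[\tau_i\le k]+\frac m2+R_i\,\mathbb P[Q_k>m/2],\qquad \mathbb P[Q_k>m/2]\le\frac{B}{M\varphi(m/2)}.$$
Fix $I\ge1$. If $M\ge4R_IB/(m\varphi(m/2))$, then $\mathbb P[\tau_i<M]\ge p_0m/(4R_i)$ for all $i\le I$. Hence
$$B\ge\sum_{j<M}\mathbb E\varphi(Q_j)\ge\frac{p_0m}4\sum_{i=1}^I\frac{\varphi(R_i)}{R_i}\ge\frac{p_0^2m}{4}\int_m^{R_I}\frac{\varphi(z)}{z^2}\,dz .$$
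By (1) and (G2), this is false for some $I$ that does not depend on $Z$. ∎

The next lemma is a uniform version of the argument of Grammatico et al. (2013).

**Lemma 2.** Let $f$ satisfy Assumption 1(i). Let $R,m,\varepsilon_0>0$, and let $K\subseteq\mathcal X$ and $U_0\subseteq\mathcal U$ be compact. Let $\mathcal Y$ be a family of nonnegative functions that is uniformly equi-continuous on compact sets, with $Y\ge R$ outside $K$ for all $Y\in\mathcal Y$. Then there is $\varepsilon>0$ with the following property.

Suppose that $Y\in\mathcal Y$, a measurable set $\mathcal A$ and a feedback $\Gamma$ satisfy
$$u\in U_0,\qquad P(Y\wedge R)(y,u)\le Y(x)-2m\tag{2}$$
whenever $x\notin\mathcal A$, $Y(x)<R$, $|y-x|\le\varepsilon_0$ and $u\in\Gamma(y)$. Then every $\varepsilon$-perturbed solution from $x_0$ satisfies, for all $T\ge1$,
$$\mathbb P[\mathbf x_k\notin\mathcal A\ \ \forall k\le T]\le Y(x_0)\Big(\frac1R+\frac1{mT}\Big).$$

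*Proof.* Let $K'$ and $U'$ be the closed unit neighbourhoods of $K$ in $\mathcal X$ and of $U_0$ in $\mathcal U$. The functions $Y\wedge R$ equal $R$ outside $K$, so they have a common nondecreasing modulus of continuity $\omega\le R$ on $\mathcal X$.

Let $\zeta_\varepsilon(v)$ be the supremum of $|f(x,u,v)-f(x',u',v)|$ over pairs in $K'\times U'$ with $|x-x'|\le2\varepsilon$ and $|u-u'|\le\varepsilon$. It is measurable by separability, and it tends to zero with $\varepsilon$ for every $v$. By bounded convergence, there is a positive $\varepsilon\le1\wedge\varepsilon_0$ with $\mathbb E\,\omega(\varepsilon+\zeta_\varepsilon(\mathbf v))\le m$.

Let $\tau$ be the first time that $\mathbf x_k\in\mathcal A$ or $Y(\mathbf x_k)\ge R$. On $\{k<\tau\}$,
$$|\mathbf x_{k+1}-f(\mathbf y_k,\hat{\mathbf u}_k,\mathbf v_k)|\le\varepsilon+\zeta_\varepsilon(\mathbf v_k).$$
The pair $(\mathbf y_k,\hat{\mathbf u}_k)$ is $\mathcal F_k$-measurable, so (2) gives $\mathbb E_k(Y\wedge R)(\mathbf x_{k+1})\le(Y\wedge R)(\mathbf x_k)-m$ on this event. Summing,
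$$\mathbb E(Y\wedge R)(\mathbf x_{T\wedge\tau})+m\,\mathbb E[T\wedge\tau]\le Y(x_0).$$
If $\mathcal A$ is not reached by time $T$, then $Y(\mathbf x_{T\wedge\tau})\ge R$ or $\tau>T$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

We show that the value functions stay within a fixed distance of an equi-continuous family, and then use that family as Lyapunov functions.

**Part 1: Preliminaries.** Let $\gamma<1$ and $\kappa=c+d+e$. Define
$$H_N=V_{\gamma,N}-c_\gamma\sum_{k<N}\gamma^k,\qquad H=H_\infty,\qquad \mathcal TF=\inf_{u\in\mathcal U}[\ell-c_\gamma+\gamma PF].$$
Then $H_N=\mathcal TH_{N-1}$ and $H=\mathcal TH$, and
$$-e\le H\le\Phi(s)+e,\qquad H_N\le H+e,\qquad H+W+\kappa\ge s.\tag{3}$$
The second bound follows by applying $\mathcal T$ repeatedly to $H_0=0\le H+e$. For the third, a minimizing input gives $H\ge\ell-c-e$, and detectability gives $W+\ell\ge s-d$.

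Write $s_k=s(\mathbf x_k)$ and $\ell_k=\ell(\mathbf x_k,\mathbf u_k)$. Telescoping the inequality $\gamma PW\le W-s+\ell+d$ along a trajectory with finite expected costs gives
$$\mathbb E\sum_{j\le k<\tau}\gamma^{k-j}(s_k-c-d)\le\mathbb EW(\mathbf x_j)+\mathbb E\sum_{j\le k<\tau}\gamma^{k-j}(\ell_k-c_\gamma)\tag{4}$$
for bounded stopping times $\tau\ge j$. Along a trajectory that is optimal for $V_\gamma(x)$, the Bellman equation and $H\ge-e$ then give
$$\mathbb E\sum_{k<\tau}\gamma^k(s_k-c-d)\le H(x)+W(x)+e.\tag{5}$$

**Part 2: Continuous upper bounds.** Define
$$F_0=\Phi(s)+e,\qquad F_{t+1}=F_0\wedge\mathcal TF_t.$$
By induction, $H\le F_t\le F_0$.

Now regard $(\gamma,c_\gamma)$ as a free parameter in $[\frac12,1]\times[0,c]$. Then $-ct\le F_t\le F_0$, and we claim that $F_t$ is jointly continuous in the state and the parameter. If this holds for $t$, then $PF_t$ is jointly continuous by Assumption 1(iii) and the generalized dominated convergence theorem. By Assumption 1(ii), the infimum in $\mathcal TF_t$ can locally be restricted to a compact set of inputs. This proves the claim for $t+1$.

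Fix $R,m>0$. Choose $r>c+d$ with $\Phi(r)\le\Phi(c+d)+m$, and put
$$B=\frac{2r(R+e)}{r-c-d}.$$
Take an integer $M\ge2R$ as in Lemma 1. Choose $\gamma^\star\in(0,1)$ with $(\gamma^\star)^M\ge\frac12$ and $(1-\gamma^\star)R\le m$. We claim that, for $\gamma\in[\gamma^\star,1)$,
$$(F_M+W)\wedge R\le (H+W)\wedge R+\Phi(r)+2e+m.\tag{6}$$

It suffices to consider $x$ with $H(x)+W(x)\le R$. Follow a trajectory that is optimal for $V_\gamma(x)$, and set
$$\Delta_k=F_{M-k}(\mathbf x_k)-H(\mathbf x_k),\qquad\tau=M\wedge\inf\{k:s_k\le r\}.$$
Then $0\le\Delta_k\le\Phi(s_k)+2e$. Since $F_{t+1}\le\mathcal TF_t$ and the input attains the minimum in $H=\mathcal TH$, we have $\Delta_k\le\gamma\mathbb E_k\Delta_{k+1}\le\mathbb E_k\Delta_{k+1}$. By convexity,
$$Z_k=(\Delta_{k\wedge\tau}-\Phi(r)-2e)_+$$
satisfies $Z_k\le\mathbb E_kZ_{k+1}$.

For $k<M$, we have $Z_k=0$ if $\tau\le k$, and $Z_k\le\Phi(s_k)$ otherwise. On $\{k<\tau\}$ we also have $s_k\le r(s_k-c-d)/(r-c-d)$. Thus (5) and $\gamma^M\ge\frac12$ yield
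$$\sum_{k<M}\mathbb E\varphi(Z_k)\le\mathbb E\sum_{k<\tau}s_k\le B.$$
Lemma 1 gives $Z_0<m$, which proves (6).

**Part 3: Finite horizons.** Put $\lambda=c/(1+c)$, and put $J=0$ in cases (a) and (b). We claim that
$$(H+W)\wedge R\le H_N+W+J+m,\qquad H_N\ge-e-J-\lambda W\tag{7}$$
for $\gamma\in[\gamma^\star,1)$ and all horizons $N\ge M$ covered by the case at hand. For $N=\infty$ this is immediate, which settles case (a).

In case (b), $H_N=V_{\gamma,N}$ is nonnegative and nondecreasing in $N$. So it suffices to treat $N=M$ and states with $V_{\gamma,M}(x)+W(x)\le R$. Along a trajectory that is optimal for $V_{\gamma,M}(x)$, let
$$Z_k=V_\gamma(\mathbf x_k)-V_{\gamma,M-k}(\mathbf x_k)\in[0,\Phi(s_k)].$$
The Bellman equations give $Z_k\le\mathbb E_kZ_{k+1}$, and (4) gives $\sum_{k<M}\mathbb Es_k\le2R=B$. Lemma 1 yields $Z_0<m$, as required.

In case (c), there is a constant $\Psi$, depending only on $\Phi,c,d$, such that $\mathbb Es_k\le c+d+1$ implies $\mathbb E\Phi(s_k)\le\Psi$. This is because $s_k$ is almost surely constant under (G1), and $\Phi$ has an affine upper bound under (G3). Put $J=2\Psi+\kappa$. Follow a trajectory that is optimal for $V_{\gamma,N}(x)$ with $N<\infty$, and let $S=\sum_{k<N}\gamma^k\ge M/2\ge R$. There are two possibilities.

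- If $\mathbb Es_k>c+d+1$ for all $k<N$, then (4) gives $H_N(x)\ge S-W(x)$. Also $H_N(x)\ge-cS$. Averaging these bounds with weights $\lambda$ and $1-\lambda$ gives $H_N(x)\ge-\lambda W(x)$.
- Otherwise, let $j<N$ be the last index with $\mathbb Es_j\le c+d+1$. Since $H=\mathcal TH$, the terms of $H_N(x)$ before time $j$ sum to at least $H(x)-\gamma^j\mathbb EH(\mathbf x_j)$. By (4), the remaining terms sum to at least $-\gamma^j(c+d+\mathbb EW(\mathbf x_j))$. Hence $H_N(x)\ge H(x)-J$.

In both situations (7) follows.

**Part 4: Lyapunov functions.** Define $Y=F_M+W+\kappa$ and $G_N=H_N+W+\kappa$. By (3), (6) and (7),
$$s\le Y\le2\Phi(s)+e+\kappa,\qquad (Y\wedge R)-L\le G_N\le Y+e,\tag{8}$$
where $L=\Phi(c+d)+2e+J+3m$.

These bounds extend to $\gamma=1$. For finite $N$ we have $\gamma^NV_{1,N}\le V_{\gamma,N}\le V_{1,N}$, so $V_{\gamma,N}\uparrow V_{1,N}$ as $\gamma\uparrow1$. Exchanging suprema gives the same limit for $N=\infty$. Let $c_1$ be a limit point of $c_\gamma$ as $\gamma\uparrow1$. By the joint continuity of $F_M$, (8) and the second inequality of (7) pass to the limit in cases (b) and (c).

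In case (b), (8) shows that $V_{1,\infty}$ is within $3m$ of a continuous function on $\{2\Phi(s)\le R\}$. As $R$ and $m$ are arbitrary, $V_{1,\infty}$ is continuous.

**Part 5: Bounds along the closed loop.** Let $\gamma\ge\gamma^\star$, $N\ge N^\star:=M+1$ and $u\in\mathcal U^\eta_{\gamma,N}(y)$. Then
$$\ell(y,u)-c_\gamma+\gamma PH_{N-1}(y,u)\le H_N(y)+\eta.\tag{9}$$
Insert $H_N\le\Phi(s)+2e$, the second inequality of (7), and $PW\le W+\ell+d$. This gives
$$(1-\lambda)\ell(y,u)\le2\Phi(s(y))+c+d+3e+J+\eta .$$
So for $y$ in a compact set, $u$ lies in a compact set that does not depend on $(\gamma,N)$.

Adding $\gamma PW\le W-s+\ell+d$ to (9) gives
$$\gamma PG_{N-1}(y,u)\le G_N(y)-s(y)+c+d+\eta.$$
With (8) and $(1-\gamma)R\le m$, we obtain
$$P(Y\wedge R)(y,u)\le Y(y)-s(y)+\beta+J+\eta+4m.\tag{10}$$

**Part 6: Conclusion.** Given $K_0$, $p$ and $\delta$, let $Y_0>0$ bound $2\Phi(s)+e+\kappa$ on $K_0$. Apply Parts 2–5 with $m=\delta/7$ and $R=3Y_0/p$.

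By Part 2, the functions $Y$ are uniformly equi-continuous on compact sets. By (8), they exceed $R$ outside $K=\{s\le R\}$. Choose $\varepsilon_0\in(0,1]$ such that every $Y-s$ changes by at most $m$ within distance $\varepsilon_0$ of any point of $K$. Then (10) implies (2) for $\mathcal A=\mathcal A(\beta+J+\eta+\delta)$.

Lemma 2 provides $\varepsilon>0$, independent of $(\gamma,N)$. For $T\ge3Y_0/(mp)$, every $\varepsilon$-perturbed solution from $K_0$ misses $\mathcal A$ up to time $T$ with probability at most $2p/3$. ∎

## Appendix C. Proof of Theorem 3

**Part 1: A sequence of bets.** We claim that there are $D_0\ge32$ and measurable sets $E_0,E_1,\dots$ with $\mu(E_j)\in(0,\frac12]$ such that the products $\pi_j=\prod_{l<j}\mu(E_l)$ satisfy
$$\sum_{j\ge0}\pi_j\,\varphi(2D/\pi_j)\le D/16\qquad\forall D\ge D_0.\tag{11}$$
With $w_j=2D/\pi_j$, the left side equals $2D\sum_j\varphi(w_j)/w_j$.

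Under the first hypothesis, take all $E_j$ equal to one set with measure in $(0,\frac12]$. Since $w_{j+1}\ge2w_j$, the left side is at most $4D\int_{2D}^\infty\varphi(z)z^{-2}dz$. By (1), inequality (11) holds for large $D_0$.

Under the second hypothesis, $\vartheta(z)=\sup_{w\ge z}\varphi(w)/w$ tends to zero. Since the support is infinite, there are sets of arbitrarily small positive measure. Choose $D_0$ and then $E_0,E_1,\dots$ so that $\vartheta(2D_0/\pi_j)\le2^{-6-j}$ for all $j$. This gives (11).

In both cases, the term $j=0$ shows that $2D\le\Phi(D/16)$ for $D\ge D_0$.

**Part 2: The system.** Let $D_i=2^iD_0$, $\theta_n=1-2^{-n}$ and $\theta_\infty=1$. The closed set $\mathcal X\subset\mathbb R^4$ consists of the origin, where $s=0$, and the following states. Here $i,j\in\mathbb Z_{\ge0}$ and $n\in\mathbb Z_{\ge0}\cup\{\infty\}$. One can think of $D_i$ as a debt and of $n$ as its due date.

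| State | Coordinates | Value of $s$ |
|---|---|---|
| open, $x^o(i,n)$ | $(1,i,0,\theta_n)$ | $D_i/8$ |
| committed, $x^c(i,j,n)$ | $(2,i,j,\theta_n)$ | $\varphi(2D_i/\pi_j)$ |
| payment, $x^p(i,j)$ | $(3,i,j,0)$ | $D_i/\pi_j$ |

Put $\sigma=\alpha^{-1}\circ s$, $\mathcal U=\{-1\}\cup\{\theta_n:0\le n\le\infty\}$ and $\ell(x,u)=s(x)+u_+$. The input affects the dynamics only at open states.

- From $x^o(i,n)$, the input $-1$ (*commit*) leads to $x^c(i,0,n)$. The input $\theta_{n'}$ (*postpone to $n'$*) leads to $x^o(i+1,n')$.
- From $x^c(i,j,n)$ with $n\ge1$, the next state is $x^c(i,j+1,n-1)$ if $v\in E_j$, and the origin otherwise.
- From $x^c(i,j,0)$, the next state is $x^p(i,j)$.
- Payment states and the origin lead to the origin.

The map $f$ is measurable, locally bounded, and continuous in $(x,u)$. The functions $s$ and $P\Phi(s)$ are locally constant, and $s$ is radially unbounded because $\pi_j\le2^{-j}$. So Assumption 1 holds. Detectability holds with $W=0$ and $d=0$.

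By (11), the constant input $-1$ has undiscounted expected cost at most

- $s\le\Phi(s)$ from a payment state,
- $\frac{17}{16}D_i/\pi_j\le2D_i/\pi_j=\Phi(s)$ from a committed state,
- $\frac{19}{16}D_i\le2D_i\le\Phi(s)$ from an open state.

Hence the problem lies in $\mathcal C_0$. Let $z_i=x^o(i,0)$.

After committing at $x^o(i,n)$, the state at time $j+1$ is $x^c(i,j,n-j)$ with probability $\pi_j$, for $j\le n$. These visits have total expected cost at most $D_i/16$. If $n<\infty$, a payment with expected value exactly $D_i$ follows at time $n+2$. If $n=\infty$, no payment occurs.

In particular, $V_{1,\infty}(x^c(i,0,n))\ge D_i$ for finite $n$, whereas $V_{1,\infty}(x^c(i,0,\infty))\le D_i/16$. This proves (c).

**Part 3: MPC.** In this part and the next, costs from $x^o(i,n)$ exclude the unavoidable initial term $D_i/8$. Let $C_M(i,n)=V_{1,M}(x^o(i,n))-D_i/8$ for $M\ge2$.

If $n\ge M-2$, committing costs at most $D_i/16$, and this cost does not depend on $n$. If $n\le M-3$, committing costs at least $D_i$. The optimal cost of postponing does not depend on $n$, and it is at least $D_{i+1}/8=D_i/4$. Therefore

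- $C_M(i,n)$ takes a single value in $[0,D_i/16]$ for all $n\ge M-2$,
- $C_M(i,n)\ge D_i/4$ for $n\le M-3$.

Now let $N\ge3$ and $n\le N-3$. Postponing to $n'$ from $x^o(i,n)$ costs
$$\theta_{n'}+D_i/4+C_{N-1}(i+1,n').$$
The last term is a constant no larger than $D_i/8$ for $n'\ge N-3$, and it is at least $D_i/2$ for smaller $n'$. Since $\theta_{n'}\in[0,1]$ is strictly increasing, the unique minimizer is $n'=N-3$. Its cost is at most $1+3D_i/8<D_i$, so it is also cheaper than committing.

The successor $x^o(i+1,N-3)$ is again a state of the kind just considered. Thus the solution from $z_i$ is $\mathbf x_k=x^o(i+k,N-3)$ for all $k\ge1$, which proves (a).

**Part 4: Infinite horizon.** Choose $n_0$ with $2^{-n_0}<\varepsilon$, and define $\gamma_\varepsilon$ by $\gamma_\varepsilon^{\,n_0+2}=\frac12$. Let $\gamma\in[\gamma_\varepsilon,1]$ and $C(i,n)=V_\gamma(x^o(i,n))-D_i/8$.

For $n\le n_0$, committing costs at least $D_i/2$ and postponing costs at least $D_i/8$. Thus $C(i,n)\ge D_i/8$, whereas $C(i,\infty)\le D_i/16$.

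At $x^o(i,n)$ with $n\le n_0$, postponing to $\infty$ costs at most $1+3D_i/8<D_i/2$, so committing is not optimal. Postponing to $n'\le n_0$ costs at least $\gamma D_{i+1}/16-1>0$ more than postponing to $\infty$. Every optimal input therefore postpones to some $n'>n_0$.

The successor $x^o(i+1,n')$ lies within $\varepsilon$ of $x^o(i+1,n_0)$. Let the controller measure the latter state. It then postpones again, and induction proves (b). ∎

## Appendix D. Proof of Theorem 4

The case $\mathcal O=\mathcal X$ is trivial, so assume otherwise. Clearly (iii) implies (i). Parts 1–3 show that (i) implies (ii), and Part 4 shows that (ii) implies (iii).

**Part 1: Semi-global pieces.** For integers $l$ large enough that $U_l=\{u\in\mathcal U:|u|\le l\}$ is nonempty, let $\chi_l(x)=(1-l\operatorname{dist}(x,\mathcal X\setminus\mathcal O))_+$. Define $\psi_{l,0}=1$ and
$$\psi_{l,t+1}(x)=1\wedge\Big[(|x|-l)_++\chi_l(x)\Big(\frac1l+\min_{u\in U_l}P\psi_{l,t}(x,u)\Big)\Big].$$
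By induction, these functions are continuous, take values in $[0,1]$, and are nonincreasing in both $l$ and $t$.

Fix $x$ and an adapted input, and let $\tau$ be the entrance time into $\mathcal O$. Let $\tau_l$ be the minimum of $\tau$, $t$, and the first time that $|\mathbf x_k|>l$ or $|\mathbf u_k|>l$. The recursion gives
$$\psi_{l,t}(x)\le t/l+\mathbb E\,\psi_{l,t-\tau_l}(\mathbf x_{\tau_l}).$$
On each path with $\tau<t$, the last integrand vanishes for large $l$, because $\mathcal O$ is open. Hence $\lim_l\psi_{l,t}(x)\le\mathbb P[\tau\ge t]$. By (i), $\psi_{l,l}$ decreases to zero pointwise. By Dini's theorem, the convergence is uniform on compact sets.

So for any compact $K$ and large $l$, the function $\psi=\psi_{l,l}$ is at most $\frac1{10}$ on $K$ and equals $1$ outside a bounded set. Since $\psi_{l,l}\le\psi_{l,l-1}$, it also satisfies
$$\min_{u\in U_l}P\psi(x,u)\le\psi(x)-1/l\qquad\text{if }x\notin\mathcal O\text{ and }\psi(x)<1.\tag{12}$$

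**Part 2: Patching.** Let $r_0=0$ and $r_1=1$. Given $r_j$ with $j\ge1$, apply Part 1 to $\{x\in\mathcal X:|x|\le r_j\}$. Denote the resulting function by $\psi^j$ and its index by $l_j$, chosen increasing in $j$.

Choose increasing compact sets $C_j\subseteq\mathcal X\times\mathcal U$ that contain $\{\psi^j\le\frac12\}\times U_{l_j}$ and all points of norm at most $j$. The random variable $\xi_j=\sup_{(x,u)\in C_j}|f(x,u,\mathbf v)|$ is finite. Choose $r_{j+1}\ge r_j+1$ with
$$\mathbb P[\xi_j>r_{j+1}]\le2^{-j}/l_j.$$

Let $G(x)$ be the piecewise linear function of $|x|$ that equals $j$ at $|x|=r_j$. Since $(G(z)-j-1)_+\le\sum_{i\ge j}\mathbf 1\{|z|>r_{i+1}\}$, we have
$$\mathbb E\sup_{(x,u)\in C_j}\big(G(f(x,u,\mathbf v))-j-1\big)_+\le1/l_j.\tag{13}$$
Define
$$Y_j=j+10\psi^j+(G-j-1)_+,\qquad \hat Y=\inf_{j\ge1}Y_j.$$
We have $Y_j\ge\max\{j,G-1\}+10\psi^j$. For the least $j\ge1$ with $|x|\le r_j$, we have $Y_j(x)\le j+1\le G(x)+2$. Thus
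$$\max\{1,G-1\}\le\hat Y\le G+2,$$
and locally the infimum involves only finitely many indices. So $\hat Y$ is continuous and radially unbounded. By (13) and dominated convergence, $P\hat Y$ is finite and continuous.

Let $x\notin\mathcal O$, and let $j$ attain the infimum at $x$. The bounds above force $10\psi^j(x)\le3$. By (12) and (13), some $u\in U_{l_j}$ satisfies
$$P\hat Y(x,u)\le PY_j(x,u)\le j+10\psi^j(x)-9/l_j<\hat Y(x).$$

**Part 3: Smoothing.** The function $\hat Y-\inf_uP\hat Y$ is lower semicontinuous and positive on the closed set $\mathcal X\setminus\mathcal O$. It therefore strictly exceeds, on that set, some continuous $\rho:\mathcal X\to(0,1]$.

Using a smooth partition of unity, choose a smooth $Y$ with $\hat Y-\rho\le Y\le\hat Y$ on $\mathcal X$. Then $Y$ is nonnegative and radially unbounded, and $PY$ is finite and continuous by (13). Outside $\mathcal O$,
$$\inf_uPY\le\inf_uP\hat Y<\hat Y-\rho\le Y.$$
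This proves (ii).

**Part 4: The feedback.** Assume (ii). By continuity, there is a locally finite sequence of compact balls $Q_i$ of $\mathcal X$ whose interiors cover $\mathcal X\setminus\mathcal O$, together with inputs $u_i$ such that $PY(\cdot,u_i)<Y$ on $Q_i$. Let $h(x)=u_i$ for the least $i$ with $x\in Q_i$, and let $h$ be constant elsewhere. This feedback is measurable and locally bounded.

Given $K_0$ and $p$, let $Y_0>0$ bound $Y$ on $K_0$, and put $R=3Y_0/p$. A small bounded neighbourhood of the compact set $\{Y\le R\}\setminus\mathcal O$ is covered by the $Q_i$ and meets only finitely many of them. On this neighbourhood, $PY(y,h(y))\le Y(y)-3m$ for some $m>0$. Hence (2) holds with $\mathcal A=\mathcal O$ and small $\varepsilon_0$.

Lemma 2 with $T\ge3Y_0/(mp)$ gives robust semi-global recurrence. Unperturbed solutions are covered for every $p$, so they reach $\mathcal O$ almost surely. This proves (iii).

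**Part 5: Problems in $\mathcal C$.** Inequality (5) does not use the growth condition. Apply it to the entrance time $\tau$ into $\{s<c+d+1\}$, truncated at $T$, to obtain
$$\mathbb P[\tau\ge T]\sum_{k<T}\gamma^k\le2\Phi(s(x))+2e.$$
Taking $T$ large and then $\gamma$ close to one gives (i). ∎
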